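# When more visits hurt: nonparametric regression for longitudinal or functional data under ignorable sampling plans

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the mean and covariance functions when the time of each visit may depend, in an unknown way, on everything previously recorded for the subject. There are $n$ subjects, and the visit intensity lies between two fixed positive multiples of $m$. The errors are Gaussian with known variance, and the trajectories have an arbitrary distribution on a Hölder ball of order $\alpha>1$. We show that the minimax risk at interior points, off the diagonal for the covariance, is not monotone in $m$, and we locate its breakdown up to a constant factor. If $1\le m\le c_1(\log n)^{2\alpha+1}$, the rate for the mean is $(nm)^{-\alpha/(2\alpha+1)}$, as for independent visit times. The covariance has the same rate up to a factor $\log n$, and a studentized mean estimator is asymptotically normal. If $m\ge c_2(\log n)^{2\alpha+1}$, both rates are $m^{-\alpha}+n^{-1/2}$. For $\alpha=2$, multiplying the number of visits by a constant thus raises the minimax error of the mean from below $n^{-2/5}$ to order $(\log n)^{-10}$. The main tool is an entropy bound for infinite-dimensional mixtures that holds for all sampling plans at once.

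*Keywords:* Covariance function; Functional data; Ignorability; Longitudinal data; Minimax rate; Visiting at random

## 1. Introduction

In a longitudinal study, a smooth random trajectory is measured with error at a few times for each subject. In a functional data study it is measured at many. Pooled kernel smoothing covers both cases and those in between, and in its theory additional visits never worsen the rate. That theory assumes that visit times are unrelated to the responses. In clinical follow-up, however, the next appointment is usually set after looking at the results so far.

Yao [19] derived the asymptotic distributions of kernel mean and covariance estimators, and asked which conditions on the sampling plan make them behave as they do for independent data. For the mean, with non-informative visits, the key condition is that the bandwidth times the expected number of visits tends to zero. Rates from sparse to dense designs were later obtained by Li and Hsing [8] and Zhang and Wang [20]. Minimax results are due to Cai and Yuan [2,3] and, recently, Yan and Yao [18]. With $m$ independent visits per subject and smoothness $\alpha$, the optimal rate for the mean is $(nm)^{-\alpha/(2\alpha+1)}+n^{-1/2}$.

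A plan that uses only the observed past is called *ignorable*, or *visiting at random*, because it factors out of the likelihood; see [11] for a review. The usual methods for such plans add a model. Lipsitz et al. [10] use a parametric likelihood for the responses, and Lin et al. [9] weight by the inverse of a modelled intensity. The closest work for functional data is that of Sang et al. [13], who obtain rates for the mean and covariance under a proportional intensity model. Xu et al. [17] correct kernel estimators under a joint model with a latent intensity. We are not aware of a minimax theory in which both the ignorable plan and the trajectory distribution are left unmodelled.

This paper provides one, for trajectories in a Hölder ball of order $\alpha>1$, Gaussian errors, and intensities of order $m$. The minimax absolute error for the mean at an interior point satisfies

$$
R_\mu\asymp
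\begin{cases}
(nm)^{-\alpha/(2\alpha+1)}, & 1\le m\le c_1(\log n)^{2\alpha+1},\\[2pt]
m^{-\alpha}+n^{-1/2}, & m\ge c_2(\log n)^{2\alpha+1}.
\end{cases}
$$

The same holds for the covariance at an interior off-diagonal point, up to a factor $\log n$ in the first line. For $\alpha=2$ the threshold is $(\log n)^5$. Once it is crossed, order $n^{1/5}$ visits per subject are needed to regain the accuracy that a bounded number of visits provided.

The threshold has a simple meaning. One subject's record carries at most about $m^{1/(2\alpha+1)}$ nats of information on the trajectory. When this exceeds a multiple of $\log n$, the plan can recognize types of subject so rare that the analyst sees each at most once. Our lower bound combines this observation with the random-labelling argument of Robins and Ritov [12].

The harder part is to show that nothing is lost earlier. For bounded $m$ one could estimate the mean from first visits alone, but the proportion of first visits near an interior point is exponentially small in $m$. We prove instead that the laws of the record have a small finite net that works for every plan. The proof uses moment matching, as for normal mixtures in [6], and weighted Taylor expansions in the spirit of [4]. The estimators then use balancing weights of the kind introduced in [1,7].

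Section 2 contains the model, the entropy bound, and general results for one- and two-dimensional smoothers. These are applied to the mean and covariance below the threshold in Section 3. Section 4 treats plans beyond the threshold, and Section 5 discusses the scope of the results.

## 2. General results for ignorable sampling plans

For i.i.d. subjects we observe

$$
Y_{ij}=X_i(T_{ij})+\varepsilon_{ij},\qquad 0<T_{i1}<\dots<T_{iN_i}\le1. \tag{1}
$$

For a generic subject, $H_u=\{(T_j,Y_j):T_j\le u\}$ is the *history* at time $u$, and $H_1$ is the *record*. Let $r=\lceil\alpha\rceil$ and

$$
\|x\|_\alpha=\max_{q<r}\|x^{(q)}\|_\infty+\sup_{u\ne v}\frac{|x^{(r-1)}(u)-x^{(r-1)}(v)|}{|u-v|^{\alpha-r+1}} .
$$

The following assumptions are in force throughout.

**(A1)** $X$ has an arbitrary distribution $P$ on $\mathcal X=\{x:\|x\|_\alpha\le1\}$, where $\alpha>1$.

**(A2)** Each $\varepsilon_j$ is $N(0,\sigma^2)$ with $\sigma>0$, and is independent of $X$, $T_j$ and the earlier observations jointly.

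**(A3)** Given $X$ and the past, visits occur with intensity $m\lambda(u,H_{u-})$. Here $m\ge1$, and the *plan* $\lambda$ is any measurable function with values in $[\lambda_-,\lambda_+]$, where $0<\lambda_-<\lambda_+<\infty$.

The pair $(P,\lambda)$ is unknown, while $\alpha,\sigma,\lambda_\pm$ and $m$ are known. Other radii in (A1) are covered by rescaling. Write $\mu(t)=EX(t)$ and $C(s,t)=\operatorname{cov}\{X(s),X(t)\}$. Fix $0<s<t<1$ and define

$$
R_\mu=\inf_{\hat\mu}\sup_{P,\lambda}E|\hat\mu-\mu(t)|,\qquad
R_C=\inf_{\hat C}\sup_{P,\lambda}E|\hat C-C(s,t)| .
$$

Fix also $\gamma\in(1/\alpha,1)$. The constants $A,c$, and those implicit in $\lesssim$ and $\asymp$, depend only on $\alpha,\gamma,\sigma,\lambda_\pm,s,t$ and may change from line to line. The norms of $L^1[0,1]$ and $L^2[0,1]$ are written $|\cdot|_1$ and $|\cdot|_2$.

Let $Q_{\lambda,P}$ be the law of the record, and $Q_{\lambda,x}$ its law given $X=x$. With $\phi_\sigma$ the error density, the density of $H_u$ given $X=x$ is

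$$
\Big\{e^{-m\int_0^u\lambda(v,H_{v-})dv}\prod_{T_j\le u}m\lambda(T_j,H_{T_j-})\Big\}\prod_{T_j\le u}\phi_\sigma\{Y_j-x(T_j)\}. \tag{2}
$$

The first factor is free of $x$. Hence the conditional law of $X$ given $H_u$ does not depend on the plan.

We smooth over windows $(s,s+h_s]$ and $(t,t+h_t]$ satisfying

**(B1)** $s+h_s\le t$, $\ t+h_t\le1$, $\ p_s:=mh_s\le1$ and $p_t:=mh_t\le1$.

Let $I^t$ indicate a visit in the window at $t$. Write $t+h_tU^t$ for the first such visit and $Y^t$ for its response, with $U^t=Y^t=0$ if $I^t=0$. By (A3), $\Pr(I^t=1,U^t\in du\mid X,H_t)=\pi_t(u\mid H_t)\,du$, where the function $\pi_t$ depends on the plan but not on $X$ or $P$, and

$$
\lambda_-e^{-\lambda_+}p_t\le\pi_t(u\mid H_t)\le\lambda_+p_t,\qquad 0<u\le1. \tag{3}
$$

The same notation and bounds apply at $s$.

Let $K$ be the polynomial of degree less than $r$ with $\int_0^1K(u)u^q\,du=1\{q=0\}$ for $0\le q<r$. Put $\langle K,g\rangle=\int_0^1Kg$ and $S_{t,h}x=\int_0^1K(u)x(t+hu)\,du$. Taylor's theorem gives

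$$
|S_{t,h}x-x(t)|\lesssim h^\alpha,\qquad x\in\mathcal X. \tag{4}
$$

Define the regression functions

$$
f^t_P(H_t,u)=E\{X(t+h_tu)\mid H_t\},\qquad
f^s_P(H_s,u)=E\{X(s+h_su)\,S_{t,h_t}X\mid H_s\}.
$$

They are uniformly bounded and, by (2), free of the plan. We write $f(H)$ for the function $f(H,\cdot)$. Since the waiting time for a visit is independent of $X$ given the history,

$$
E(Y^t\mid H_t,U^t)=f_P^t(H_t,U^t),\qquad
E\{Y^s\langle K,f^t_P(H_t)\rangle\mid H_s,U^s\}=f^s_P(H_s,U^s) \tag{5}
$$

on $\{I^t=1\}$ and $\{I^s=1\}$, respectively.

### 2.1. A finite net that is valid for all plans

Only a small fraction of subjects visit the windows, so we give them extra weight. Let

$$
W=W^sW^t,\qquad W^s=1+I^s(1+|Y^s|)/p_s,\qquad W^t=1+I^t(1+|Y^t|)/p_t .
$$

**Lemma 1.** *Assume (B1). Let $\psi$ be a measurable complex function such that, for standard normal $e$ and all $u$, $E\psi(u,e)=0$ and $E|\psi(u,e)|^2\le v$. For $x\in\mathcal X$, put $e_j=\{Y_j-x(T_j)\}/\sigma$. Then, for every plan,*

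$$
\int W\,\Big|\prod_j\{1+\psi(T_j,e_j)\}\Big|\,dQ_{\lambda,x}\lesssim \exp(Amv).
$$

**Proof.** Let $M_u=\exp(-m\lambda_+vu)\prod_{T_j\le u}|1+\psi(T_j,e_j)|^2$. Visits have intensity at most $m\lambda_+$, and each multiplies $M$ by a factor with conditional mean in $[1,1+v]$. So $M$ is a nonnegative supermartingale. Optional stopping at the first visit after $t$, together with (3), gives

$$
E\{(1+I^t/p_t)M_{t+h_t}\mid H_t\}\le\{1+\lambda_+(1+v)\}M_t,
$$

and likewise at $s$. Thus $W_0=(1+I^s/p_s)(1+I^t/p_t)$ satisfies $E(W_0M_1)\lesssim(1+v)^2$. Successive conditioning also gives $E\{W_0(1+|Y^s|)^2(1+|Y^t|)^2\}\lesssim1$. Since $W\le W_0(1+|Y^s|)(1+|Y^t|)$, the Cauchy–Schwarz inequality completes the proof. □

**Theorem 1.** *For every $m\ge1$ and $\eta\in(0,1)$ there is a finite set $\mathcal N$ of distributions on $\mathcal X$ with*

$$
\log|\mathcal N|\le\exp\{Am^{1/(2\alpha+1)}\}\,\eta^{-\gamma} \tag{6}
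$$

*and the following property. For every $P$ there is $P'\in\mathcal N$ such that, for all plans and all windows satisfying (B1),*

$$
\int W\,d|Q_{\lambda,P}-Q_{\lambda,P'}|\le\eta. \tag{7}
$$

**Proof.** Let $J=\lceil m^{1/(2\alpha+1)}\rceil$. Since $\alpha\gamma>1$, we can fix $R<2^\alpha$ and $\rho$ with $2<\rho<R^\gamma$.

*Step 1: localization.* The ball $\mathcal X$ can be covered by $\exp(Aa^{-1/\alpha})$ sup-norm balls of radius $a$ [16, Theorem 2.7.1]. Partition it into at most $e^{AJ}$ Borel cells $B$, each within sup-distance $\sigma J^{-\alpha}$ of some $x_B\in\mathcal X$. Fix a cell and a plan, and let $\|\cdot\|$ be the norm of $L^1(W\,dQ_{\lambda,x_B})$.

For $x\in B$ put $\delta=(x-x_B)/\sigma$ and $e_j=\{Y_j-x_B(T_j)\}/\sigma$. By (2),

$$
L_x:=\frac{dQ_{\lambda,x}}{dQ_{\lambda,x_B}}
=\prod_j\exp\{\delta(T_j)e_j-\delta(T_j)^2/2\}
=\prod_j\Big\{1+\sum_{q\ge1}\frac{\delta(T_j)^q}{\sqrt{q!}}\,\mathsf H_q(e_j)\Big\},
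$$

where $\mathsf H_q$ are the orthonormal Hermite polynomials.

*Step 2: an analytic deformation.* For $k\ge0$, let $\Pi_kg$ be the piecewise Taylor polynomial of $g$, of degree less than $r$, on the partition of $[0,1]$ into $2^kJ$ equal intervals. Let $\Pi_{-1}=0$ and $g_{qk}=(\Pi_k-\Pi_{k-1})(\delta^q)/\sqrt{q!}$. We have $\|\delta^q\|_\infty\le J^{-\alpha}$, and the product rule gives $\|\delta^q\|_\alpha\le A^q$. Therefore

$$
\|g_{qk}\|_\infty\le A^q(2^kJ)^{-\alpha}/\sqrt{q!}. \tag{8}
$$

For complex $z$ define

$$
\psi_z(u,e)=\sum_{q\ge1}\sum_{k\ge0}z^{q+k}g_{qk}(u)\mathsf H_q(e),\qquad
L_x(z)=\prod_j\{1+\psi_z(T_j,e_j)\}.
$$

The Hermite generating function is entire, so by (8) the series converges absolutely for $|z|<2^\alpha$. Hence $L_x(z)$ is analytic in that disc for every record, and $L_x(1)=L_x$.

For $|z|=R$, orthonormality and (8) give $E\psi_z(u,e)=0$ and $E|\psi_z(u,e)|^2\lesssim J^{-2\alpha}$. As $mJ^{-2\alpha}\le J$, Lemma 1 yields $\|L_x(z)\|\le e^{AJ}$. Let $L_x^{[\ell]}$ be the Taylor polynomial of $L_x(z)$ of degree $\ell$, evaluated at $z=1$. Cauchy's formula shows that

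$$
\|L_x-L_x^{[\ell]}\|\le e^{AJ}R^{-\ell}. \tag{9}
$$

Take the least $\ell\ge1$ for which the right side is at most $\eta/4$. Then $R^\ell\lesssim e^{AJ}/\eta$ and $\log(1/\eta)\lesssim\ell$.

*Step 3: counting terms.* On each interval of the $k$th partition, expand $g_{qk}$ in powers of the local coordinate, scaled to $[0,1]$. This writes

$$
\psi_z=\sum_\iota z^{\omega_\iota}c_\iota(x)\psi_\iota .
$$

Here each $\psi_\iota$ is a local monomial times some $\mathsf H_q$, and does not depend on $x$. Its degree in $z$ is $\omega_\iota=q+k\ge1$. We have $\sup_uE|\psi_\iota(u,e)|^2\le1$, and $|c_\iota(x)|\le A$ by (8). At most $rJ2^\omega$ indices have $\omega_\iota=\omega$. It follows that

$$
L_x^{[\ell]}=\sum_{\kappa:\ \sum_\iota\kappa_\iota\omega_\iota\le\ell}c(x)^\kappa\,\Psi_\kappa, \tag{10}
$$

where $\kappa$ is a multi-index and $\Psi_\kappa$ is the coefficient of $\zeta^\kappa$ in $\prod_j\{1+\sum_\iota\zeta_\iota\psi_\iota(T_j,e_j)\}$. Because $\rho>2$, the number of terms in (10) is at most

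$$
\rho^\ell\prod_\iota(1-\rho^{-\omega_\iota})^{-1}
\le\rho^\ell\exp\Big\{2rJ\sum_{\omega\ge1}(2/\rho)^\omega\Big\}\le\rho^\ell e^{AJ}.
$$

Each $\kappa$ involves at most $\ell$ variables. Set the others to zero and apply Cauchy's formula on the torus $|\zeta_\iota|=1$. Lemma 1 with $v=\ell^2$ gives $\|\Psi_\kappa\|\le\exp(Am\ell^2)$.

*Step 4: matching moments.* Associate with $P$ the vector of moments $\int_Bc(x)^\kappa\,dP(x)$, indexed by all cells and all $\kappa$ in (10). It has $D_0\le e^{AJ}\rho^\ell$ coordinates, each bounded by $A^\ell$. It involves neither the plan nor the windows.

Cut its range into cubes of side $\eta\exp(-Am\ell^2)/(2D_0)$, and let $\mathcal N$ contain one distribution from each occupied cube. We have

$$
dQ_{\lambda,P}=\sum_B\Big(\int_BL_x\,dP(x)\Big)dQ_{\lambda,x_B}.
$$

If $P$ and $P'$ share a cube, (9) and (10) therefore bound the left side of (7) by $\eta/4+\eta/4+\eta/2$. Finally, using $\rho<R^\gamma$ and $m\le J^{2\alpha+1}$,

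$$
\log|\mathcal N|\lesssim D_0\,m\ell^2\lesssim e^{AJ}R^{\gamma\ell}\lesssim e^{AJ}\eta^{-\gamma}. \qquad\square
$$

**Corollary 1.** *Under (B1), let $P'$ be the point of $\mathcal N$ associated with $P$. Then, under $(P,\lambda)$ for every plan,*

$$
E\{W^s\,|f^t_P(H_t)-f^t_{P'}(H_t)|_1\}\lesssim\eta,\qquad
E|f^s_P(H_s)-f^s_{P'}(H_s)|_1\lesssim\eta. \tag{11}
$$

*The same bounds hold with $|\cdot|_2^2$ in place of $|\cdot|_1$.*

**Proof.** Write $Q,Q'$ for the two laws of the record. Let $g,g'$ be the conditional means of a statistic $V$ under $Q,Q'$, given the same σ-field. Then

$$
\int|g-g'|\,dQ=\int\operatorname{sign}(g-g')\,(V-g')\,d(Q-Q')\le\int(|V|+|g'|)\,d|Q-Q'| .
$$

First take $V=W^sI^tY^t/p_t$ and condition on $(H_t,U^t)$. By (5), $g=W^sI^tf_P^t(H_t,U^t)/p_t$. Next take

$$
V=\frac{I^sY^s}{p_s}\cdot\frac{I^tY^tK(U^t)}{\pi_t(U^t\mid H_t)}
$$

and condition on $(H_s,U^s)$. By (5), $g=I^sf^s_P(H_s,U^s)/p_s$. In both cases $g'$ is the same expression with $P'$, and $|V|+|g'|\lesssim W$. Now (7) and the lower bound in (3) give (11). The last assertion follows from boundedness. □

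### 2.2. The one-dimensional smoother

We fit a pilot regression over the net and correct it by weighted residuals. The first lemma is a standard oracle inequality.

**Lemma 2.** *Let $(G_i,I_i,Z_i)$, $i\le n$, be i.i.d. with $I_i\in\{0,1\}$. Suppose that, given $G$ and $I=1$, the variable $Z$ has mean $\varphi(G)$ and uniformly bounded sub-Gaussian norm. Let $\mathcal F$ be a finite, uniformly bounded class, and put $\mathcal E(f)=E[I\{f(G)-\varphi(G)\}^2]$. If $\hat f$ minimizes $\sum_iI_i\{Z_i-f(G_i)\}^2$ over $\mathcal F$, then*

$$
E\,\mathcal E(\hat f)\le2\min_{f\in\mathcal F}\mathcal E(f)+An^{-1}\log|\mathcal F| .
$$

**Proof.** The variable $l_f=I[\{Z-f(G)\}^2-\{Z-\varphi(G)\}^2]$ has mean $\mathcal E(f)$, and $E|l_f|^k\le k!A^k\mathcal E(f)$ for $k\ge2$. Hence $E\exp[a\{\mathcal E(f)/2-l_f\}]\le1$ for a small constant $a>0$. Writing $\bar l_f$ for the sample mean, Jensen's inequality gives $E\max_f\{\mathcal E(f)/2-\bar l_f\}\le\log|\mathcal F|/(an)$. Since $\bar l_{\hat f}\le\bar l_f$ for every $f\in\mathcal F$, the claim follows. □

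The second lemma will be applied conditionally on the histories. Its setting is as follows. We are given numbers $v_1,\dots,v_n$, not all zero, and $n$-tuples $\hat f$, $f^*$ and $f\in\mathcal F$ of uniformly bounded functions on $[0,1]$. The family $\mathcal F$ is finite, and $D\ge1+\log|\mathcal F|$. The triples $(I_i,U_i,Z_i)$ are independent, and $\Pr(I_i=1,U_i\in du)=\pi_i(u)\,du$, where $\pi_i$ obeys (3) with $p$ in place of $p_t$. Given $U_i$ and $I_i=1$, the variable $Z_i$ has mean $f_i^*(U_i)$ and bounded variance.

For an $n$-tuple $g$ of functions, define

$$
\Delta_w(g)=\sum_iv_i\{w_ig_i(U_i)-\langle K,g_i\rangle\},\qquad
b(g)=\Big(\frac Dp\sum_iv_i^2|g_i|_2^2\Big)^{1/2}+\frac Dp\max_i|v_i| .
$$

The *balancing weights* are the minimum-norm solution of the linear program

$$
\text{minimize}\quad\Gamma(w)=\max_{f\in\mathcal F}\frac{|\Delta_w(f-\hat f)|}{b(f-\hat f)}
\quad\text{subject to}\quad|w_i|\le\frac{\|K\|_\infty e^{\lambda_+}}{\lambda_-}\,\frac{I_i}{p}. \tag{12}
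$$

They do not use $Z_i$, $\pi_i$ or $f^*$. We have the identity

$$
\sum_iv_i\big[\langle K,\hat f_i\rangle+w_i\{Z_i-\hat f_i(U_i)\}\big]-\sum_iv_i\langle K,f_i^*\rangle
=\sum_iv_iw_i\{Z_i-f^*_i(U_i)\}+\Delta_w(f^*-\hat f). \tag{13}
$$

If all $v_i$ vanish, we take $w=0$, and both sides are zero.

**Lemma 3.** *The balancing weights satisfy $E\Gamma(w)\lesssim1$. The first term on the right of (13) has second moment at most $A\sum_iv_i^2/p$. For every $f\in\mathcal F$,*

$$
E|\Delta_w(f^*-\hat f)|\lesssim\sum_i|v_i|\,|f_i^*-f_i|_1+b(f-\hat f). \tag{14}
$$

**Proof.** The weights $w_i^*=I_iK(U_i)/\pi_i(U_i)$ are feasible in (12). For bounded $g$, $\Delta_{w^*}(g)$ is a sum of independent centred terms. They are bounded by $A\max_i|v_i|/p$, and their total variance is at most $A\sum_iv_i^2|g_i|_2^2/p$. Bernstein's inequality and a union bound give $\Pr\{\Gamma(w^*)>Ay\}\le2e^{-D(y-1)}$ for $y\ge1$. Thus $E\Gamma(w)\le E\Gamma(w^*)\lesssim1$.

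Given all the $(I_i,U_i)$, the weights are fixed and the residuals with $I_i=1$ are independent and centred. Since $Ew_i^2\lesssim1/p$, the second claim follows. Finally,

$$
|\Delta_w(f^*-\hat f)|\le|\Delta_w(f^*-f)|+\Gamma(w)\,b(f-\hat f).
$$

Bounding the first term summand by summand, with $|w_i|\lesssim I_i/p$ and (3), gives (14). □

In the rest of Section 2 we suppose that three groups of $n$ subjects are available, which affects only constants. The effective sample size is $\nu=np_t$ for one window and $\nu=np_sp_t$ for two. We assume $n\ge3$ and

**(B2)** $\nu\ge n^{1/2}$ and $m\le c_0(\log n)^{2\alpha+1}$.

Take the net of Theorem 1 with $\eta=\nu^{-1/2}/\log n$, and let $D=2+\log|\mathcal N|$. We choose $c_0$ so small that the exponential factor in (6) is at most $n^{(1-\gamma)/8}$. Since $\nu^{(1-\gamma)/2}\ge n^{(1-\gamma)/4}$, we obtain

$$
D\lesssim\nu^{1/2}(\log n)^{-2},\qquad D\eta\lesssim(\log n)^{-3},\qquad D/\nu\lesssim\eta/\log n. \tag{15}
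$$

To estimate $\theta_1=S_{t,h_t}\mu$, let $\hat f$ be the least squares fit of $Y^t$ on $(H_t,U^t)$ over $\{f^t_{P'}:P'\in\mathcal N\}$, using the subjects of the first group with $I^t=1$. On the third group, compute the weights (12) with $v_i=1/n$ and $\hat f_i=\hat f(H_{it})$. The family $\mathcal F$ consists of the tuples $(f^t_{P'}(H_{it}))_i$, $P'\in\mathcal N$, and the tuple $(\hat f_i+1)_i$. Put

$$
\hat\theta_1=\frac1n\sum_i\big[\langle K,\hat f_i\rangle+w_i\{Y^t_i-\hat f_i(U_i^t)\}\big],\qquad
\hat V=\frac1{n^2}\sum_iw_i^2\{Y_i^t-\hat f_i(U^t_i)\}^2 .
$$

**Theorem 2.** *Under (B1) and (B2) with $\nu=nmh_t$,*

$$
\sup_{P,\lambda}E|\hat\theta_1-\theta_1|\lesssim(nmh_t)^{-1/2}.
$$

*If also $n\to\infty$ and $mh_t\to0$, then along any sequence of pairs $(P,\lambda)$ we have $(\nu\hat V)^{-1}=O_p(1)$ and*

$$
\hat V^{-1/2}(\hat\theta_1-\theta_1)\xrightarrow{\ \mathcal D\ }N(0,1).
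$$

**Proof.** Write $f_i^*=f_P^t(H_{it})$. Lemma 2, together with (3), (11) and (15), gives

$$
E|\hat f_i-f_i^*|_2^2\lesssim\eta+D/\nu\lesssim\eta. \tag{16}
$$

Apply Lemma 3 conditionally on the first group and on the histories $H_{it}$, with $Z_i=Y_i^t$ and $f$ given by the net point $P'$. By (11), (15) and (16),

$$
E|\Delta_w(f^*-\hat f)|\lesssim\eta+(D\eta/\nu)^{1/2}+D/\nu\lesssim\nu^{-1/2}/\log n .
$$

The variables $\langle K,f_i^*\rangle$ are i.i.d. and bounded, with mean $\theta_1$. So (13) yields

$$
\hat\theta_1-\theta_1=\frac1n\sum_iw_i\{Y^t_i-f_i^*(U_i^t)\}+\text{rem},\qquad
E|\text{rem}|\lesssim n^{-1/2}+\nu^{-1/2}/\log n. \tag{17}
$$

The sum has second moment at most $A/\nu$, which proves the first assertion.

If $mh_t\to0$, the remainder is $o_p(\nu^{-1/2})$. Because $\hat f+1\in\mathcal F$,

$$
\Big|\frac1n\sum_iw_i-1\Big|\le\Gamma(w)\{(D/\nu)^{1/2}+D/\nu\}=o_p(1).
$$

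Only $O_p(\nu)$ weights are nonzero, so the Cauchy–Schwarz inequality gives $(n^{-2}\sum_iw_i^2)^{-1}=O_p(\nu)$.

Now condition on the first group and on all $(H_{it},U_i^t)$. The residuals in (17) with $I_i^t=1$ are independent and centred, with variances at least $\sigma^2$ and bounded fourth moments. The conditional variance $V$ of the sum therefore satisfies $V^{-1}=O_p(\nu)$. Moreover $|w_i/n|\lesssim1/\nu$, so

$$
V^{-2}\sum_i(w_i/n)^4=O_p(1/\nu).
$$

This is Lyapunov's condition. By Chebyshev's inequality, it also shows that $n^{-2}\sum_iw_i^2\{Y_i^t-f_i^*(U_i^t)\}^2/V\to1$ in probability. Finally, $n^{-2}\sum_iw_i^2(\hat f_i-f_i^*)^2(U_i^t)$ has mean at most $A\eta/\nu$ by (16). Hence $\hat V/V\to1$ in probability, and the result follows. □

### 2.3. The two-dimensional smoother

Let $\theta_2=E(S_{s,h_s}X\cdot S_{t,h_t}X)$. A response in the first window may influence visits in the second, so the two windows are balanced in time order.

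**Theorem 3.** *Under (B1) and (B2) with $\nu=nm^2h_sh_t$, there is an estimator $\hat\theta_2$ with*

$$
\sup_{P,\lambda}E|\hat\theta_2-\theta_2|\lesssim(nm^2h_sh_t)^{-1/2}.
$$

**Proof.** *Pilots.* On the first group, let $\hat f^t$ be the least squares fit of $Y^t$ over $\{f^t_{P'}:P'\in\mathcal N\}$, using subjects with $I^sI^t=1$. Lemma 2, (3), (11) and (15) give, for an independent subject,

$$
p_s^{-1}E\{I^s|\hat f^t(H_t)-f_P^t(H_t)|_2^2\}\lesssim\eta+D/\nu\lesssim\eta. \tag{18}
$$

On the second group, let $\hat f^s$ be the least squares fit of $Y^s\langle K,\hat f^t(H_t)\rangle$ on $(H_s,U^s)$ over $\{f^s_{P'}:P'\in\mathcal N\}$, using subjects with $I^s=1$. Let $\varphi$ be the regression function of this response, given the first group. By (5), the conditional Cauchy–Schwarz inequality and (18), $E\{I^s(\varphi-f_P^s)^2(H_s,U^s)\}\lesssim p_s\eta$. Lemma 2 now gives

$$
E|\hat f^s(H_s)-f^s_P(H_s)|_2^2\lesssim\eta+D/(np_s)\lesssim\eta. \tag{19}
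$$

*First window.* On the third group, write $\hat f_i^s=\hat f^s(H_{is})$ and $\hat f_i^t=\hat f^t(H_{it})$. Let $w^s$ be the weights (12) at $s$, with multipliers $1/n$ and the family given by the net. Consider

$$
\tilde\theta=\frac1n\sum_i\{\langle K,\hat f^s_i\rangle-w_i^s\hat f_i^s(U_i^s)\}
+\sum_iv_i\langle K,f^t_P(H_{it})\rangle,\qquad v_i=\frac{w_i^sY_i^s}{n}. \tag{20}
$$

Apply Lemma 3 conditionally on the pilots and the histories at $s$, with $Z_i=Y_i^s\langle K,f_P^t(H_{it})\rangle$. This is permitted by (5). The variables $\langle K,f^s_P(H_{is})\rangle$ are i.i.d. and bounded, with mean $\theta_2$. Hence, by (11), (15) and (19),

$$
E|\tilde\theta-\theta_2|\lesssim(np_s)^{-1/2}+\eta+\Big(\frac{D\eta}{np_s}\Big)^{1/2}+\frac D{np_s}\lesssim\nu^{-1/2}.
$$

*Second window.* Only the last sum in (20) is unobservable. Its multipliers $v_i$ are determined by the pilots and the histories at $t$. Let $w^t$ be the weights (12) at $t$ with these multipliers, and define $\hat\theta_2$ by replacing that sum with

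$$
\sum_iv_i\big[\langle K,\hat f_i^t\rangle+w_i^t\{Y^t_i-\hat f_i^t(U_i^t)\}\big].
$$

Apply Lemma 3 conditionally on the pilots and the histories at $t$, and use $|v_i|\lesssim I_i^s|Y_i^s|/(np_s)$. We have $E\sum_iv_i^2/p_t\lesssim1/\nu$. The first term in (14) has mean at most $A\eta$ by (11). For the second, factor out $\max_i|Y_i^s|$, whose second moment is at most $A\log n$. By the Cauchy–Schwarz inequality, (11) and (18), its mean is at most

$$
A(\log n)^{1/2}\{(D\eta/\nu)^{1/2}+D/\nu\}\lesssim\nu^{-1/2}.
$$

Thus $E|\hat\theta_2-\tilde\theta|\lesssim\nu^{-1/2}$. □

## 3. Applications to mean and covariance estimation below the threshold

### 3.1. Asymptotic distribution of the mean estimator

The condition $mh_t\to0$ in Theorem 2 is the condition $b\,EN\to0$ of [19], where $b$ is the bandwidth. With undersmoothing, the theorem gives confidence intervals that need no model for the plan.

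**Corollary 2.** *In the setting of Theorem 2, if $n\to\infty$ and $nmh_t^{2\alpha+1}\to0$, then along any sequence of pairs $(P,\lambda)$,*

$$
\hat V^{-1/2}\{\hat\theta_1-\mu(t)\}\xrightarrow{\ \mathcal D\ }N(0,1).
$$

**Proof.** The bandwidth is polynomially small in $n$, so $mh_t\to0$ by (B2). By (4), $|\theta_1-\mu(t)|\lesssim h_t^\alpha=o(\nu^{-1/2})$. Now apply Theorem 2. □

### 3.2. Minimax rates for the mean and covariance

From here on, $n$ is again the total number of subjects. The lower bounds use two fixed constructions. Let $\chi$ be a smooth function supported in $(s/2,t)$, with $\chi(s)>0$ and $\|\chi\|_\alpha\le1/3$. Let $d=\min(t-s,1-t)/2$. For $h\le d$, rescaling a fixed smooth bump gives a function $\chi_h$ supported in $(t-h,t+h)$, with

$$
\chi_h(t)=\|\chi_h\|_\infty=ch^\alpha,\qquad\|\chi_h\|_\alpha\le1/3 .
$$

**Theorem 4.** *Under (A1)–(A3), there is $c_1>0$ such that, for all large $n$ and $1\le m\le c_1(\log n)^{2\alpha+1}$,*

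$$
R_\mu\asymp(nm)^{-\alpha/(2\alpha+1)},\qquad
(nm)^{-\alpha/(2\alpha+1)}\lesssim R_C\lesssim(nm)^{-\alpha/(2\alpha+1)}\log n .
$$

**Proof.** Use three groups of size $\lfloor n/3\rfloor$, take $c_1=c_0/2$, and put $h=(nm)^{-1/(2\alpha+1)}$. For large $n$ we have $mh<d$, and $nmh=h^{-2\alpha}\ge n^{2/3}$. Theorem 2 and (4) give $R_\mu\lesssim h^\alpha$. The same holds for $\mu(s)$.

For the covariance we combine anisotropic windows as in Smolyak [14]. Let $h_k=2^{-k}d/m$, and let $k_*$ be the least $k$ with $h_k\le h$. Then $h_{k_*}\asymp h$ and $k_*\lesssim\log n$. Put $a_k=S_{s,h_k}X$, $b_k=S_{t,h_k}X$ and $a_{-1}=0$. We have

$$
X(s)X(t)-\sum_{k=0}^{k_*}(a_k-a_{k-1})b_{k_*-k}
=\{X(s)-a_{k_*}\}X(t)+\sum_{k=0}^{k_*}(a_k-a_{k-1})\{X(t)-b_{k_*-k}\}.
$$

By (4), $|a_k-a_{k-1}|\lesssim2^{-k\alpha}$ and $|X(t)-b_{k_*-k}|\lesssim2^{k\alpha}h^\alpha$. So the right side is $O(h^\alpha\log n)$.

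The sum on the left contains $2k_*+1$ products. For each, the windows satisfy (B1) and $\nu\asymp nmh$. Theorem 3 estimates the expectation of each with error $O(h^\alpha)$. Adding these estimates with their signs, and subtracting the product of the two mean estimates truncated to $[-1,1]$, gives $R_C\lesssim h^\alpha\log n$.

For the lower bounds, take a constant plan and a fair coin $\zeta\in\{0,1\}$. Compare $X=\zeta\chi$ with $X=\zeta(\chi+\chi_h)$. Both $\mu(t)$ and $C(s,t)$ differ by order $h^\alpha$. Even if the coins are revealed, the Kullback–Leibler divergence between the two samples is at most $Anm|\chi_h|_2^2\lesssim1$. The two-point method [15, Theorem 2.2] completes the proof. □

The covariance has an essentially one-dimensional rate because (A1) concerns the trajectories. For independent visit times this was observed by Cai and Yuan [2].

## 4. Sampling plans beyond the threshold

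**Theorem 5.** *Under (A1)–(A3), there is $c_2<\infty$ such that, for $n\ge2$ and $m\ge c_2(\log n)^{2\alpha+1}$,*

$$
R_\mu\asymp R_C\asymp m^{-\alpha}+n^{-1/2}.
$$

*The upper bounds hold for every $m\ge1$.*

### 4.1. Proof of the lower bounds

For the term $n^{-1/2}$, take a constant plan and let $X$ be the constant function $1$ with probability $\theta$ and $0$ otherwise. Then $\mu(t)=\theta$ and $C(s,t)=\theta(1-\theta)$. The values $\theta=1/4$ and $\theta=1/4+1/(8\sqrt n)$ give samples with bounded divergence, and the two-point method applies.

For the term $m^{-\alpha}$, let $\bar\lambda=(\lambda_-+\lambda_+)/2$ and $h=d/m$. Put

$$
G(u)=\exp\{-m\bar\lambda(u-t+h)\},\qquad t-h\le u\le t+h .
$$

Since $G\ge e^{-2d\bar\lambda}$, there is a constant $\beta_0\in(0,1)$ such that $\bar\lambda G/(G\pm\beta_0)$ takes values in $[\lambda_-,\lambda_+]$. Let $M=\lceil160n^2/\beta_0^2\rceil$ and $J=\lceil8\log_2M\rceil\asymp\log n$.

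*Step 1: types that the plan can recognize.* By the Varshamov–Gilbert bound [15, Lemma 2.9], there are $M$ binary words of length $J$ with pairwise Hamming distance at least $J/8$. Use them to switch on or off $J$ disjoint bumps in $(0,s/2)$, of width $s/(2J)$ and height $cJ^{-\alpha}$. This gives functions $x_1,\dots,x_M$ with $\|x_k\|_\alpha\le1/3$ and $|x_k-x_l|_2^2\gtrsim J^{-2\alpha}$ for $k\ne l$.

Under the constant intensity $m\bar\lambda$, the Hellinger affinity between the laws of $H_{s/2}$ for $x_k$ and $x_l$ is

$$
\exp\Big[-m\bar\lambda\int\big\{1-e^{-(x_k-x_l)^2/(8\sigma^2)}\big\}\Big]\le\exp(-cmJ^{-2\alpha}).
$$

So the maximum likelihood guess $\hat Z=\hat Z(H_{s/2})$ of the index is wrong with probability at most $M\exp(-cmJ^{-2\alpha})$. If $c_2$ is large, this is at most $1/(40n)$.

*Step 2: two families of models.* Given labels $\xi\in\{-1,1\}^M$, let

$$
X=x_Z+\zeta(\chi+\xi_Z\chi_h),
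$$

where $Z$ is uniform on $\{1,\dots,M\}$ and $\zeta\in\{0,1\}$ is an independent fair coin. Then (A1) holds. With $\bar\xi=M^{-1}\sum_k\xi_k$,

$$
\mu(t)=\tfrac12\chi_h(t)\,\bar\xi,\qquad C(s,t)=\tfrac14\chi(s)\chi_h(t)\,\bar\xi. \tag{21}
$$

For $\beta\in\{0,\beta_0\}$, let the plan equal $\bar\lambda$, with one exception. At times $u\in(t-h,t+h)$ with no visit in $(t-h,u)$, set

$$
\lambda(u,H_{u-})=\frac{\bar\lambda\,G(u)}{G(u)+\beta\xi_{\hat Z}} . \tag{22}
$$

For fixed $\xi$ this uses only the observed past, so (A3) holds. Let $\mathbb M_\beta$ be the law of the sample when the labels are first drawn independently with mean $\beta$.

*Step 3: the two mixtures are close.* Consider an auxiliary experiment in which each subject receives a fresh label $\xi'=\pm1$ with mean $\beta$. This label replaces both $\xi_Z$ in the trajectory and $\xi_{\hat Z}$ in (22). Given $\xi'$, the probability of no visit in $(t-h,u]$ is $\{G(u)+\beta\xi'\}/(1+\beta\xi')$. The joint density of $\xi'$ and a first visit at $u\in(t-h,t+h)$ is therefore

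$$
\frac{1+\beta\xi'}2\cdot\frac{m\bar\lambda G(u)}{1+\beta\xi'}=\frac{m\bar\lambda G(u)}2 ,
$$

which is free of $\beta$. If no visit falls in $(t-h,t+h)$, the responses do not involve $\xi'$, and this event has probability $G(t+h)$. Hence the law of the sample in the auxiliary experiment does not depend on $\beta$.

In both experiments, the variables $(Z_i,\zeta_i,H_{i,t-h})$ have the same law and are independent of the labels. Suppose the $Z_i$ are distinct and $\hat Z_i=Z_i$ for all $i$. Then the labels $\xi_{Z_i}=\xi_{\hat Z_i}$ are i.i.d., and the two experiments can be coupled to agree. This event fails with probability at most $n^2/(2M)+1/40\le1/20$. So $\mathbb M_0$ and $\mathbb M_{\beta_0}$ are within $1/10$ in total variation.

*Step 4: conclusion.* By Chebyshev's inequality, $|\bar\xi-\beta|\le\beta_0/4$ with probability at least $0.9$. Comparing any estimator of $\bar\xi$ with $\beta_0/2$ gives a test between the mixtures, and this test errs with probability at least $0.45$ under one of them. Under that mixture, the estimator misses $\bar\xi$ by at least $\beta_0/4$ with probability at least $0.35$. Since $\chi_h(t)\asymp m^{-\alpha}$, (21) gives $R_\mu\gtrsim m^{-\alpha}$ and $R_C\gtrsim m^{-\alpha}$. □

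### 4.2. Proof of the upper bounds

The weights of an ordinary local polynomial fit depend on later visit times, and hence on earlier errors, which can bias the fit. We therefore fix each weight before its response is seen, as in the decorrelation method of Deshpande et al. [5].

Fix $t'\in(t,1]$ and let $h=a/m$, where $a$ is a large constant. We may assume that $m$ is large, since otherwise the bound is trivial. Let $k_0=\lfloor(t'-t)/h\rfloor$, and define nodes $u_{kq}=t+(k+q/r)h$ for $0\le k\le k_0$ and $0\le q<r$. For $k<k_0$, let $\tau_{kq}$ be the first visit in $(u_{kq},u_{kq}+h/r]$, and $Y_{kq}$ its response. Terms with no such visit are omitted from sums over $\tau_{kq}$ or $Y_{kq}$.

Define linear functionals $F_k$ on polynomials of degree less than $r$, and coefficient vectors $\mathbf c_k=(c_{kq})_q$, by

$$
F_0(g)=g(t),\qquad F_k(g)=\sum_qc_{kq}\,g(u_{kq}),\qquad F_{k+1}(g)=F_k(g)-\sum_qc_{kq}\,g(\tau_{kq}).
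$$

The middle equation determines $\mathbf c_k$ by Lagrange interpolation. Thus $\mathbf c_k$ is a function of $H_{t+kh}$, and $|\mathbf c_0|=1$.

The Lagrange polynomials for the nodes $(u_{k+1,q})_q$ are bounded by $A$ on $[t+kh,t+(k+1)h]$, with derivatives bounded by $A/h$, where $A$ depends only on $r$. Evaluating $F_{k+1}$ at them gives

$$
|\mathbf c_{k+1}|\le A|\mathbf c_k|\sum_qd_{kq},
$$

where $hd_{kq}$ is the waiting time after $u_{kq}$, truncated at $h/r$. Given $X$ and the past, this waiting time is stochastically smaller than an exponential variable with rate $m\lambda_-$. So $E(d_{kq}^2\mid X,H_{t+kh})\le2/(a\lambda_-)^2$. For $a$ large enough, it follows that

$$
E(|\mathbf c_k|^2\mid X,H_t)\le4^{-k}. \tag{23}
$$

Put $\tilde X(t)=\sum_{k<k_0}\sum_qc_{kq}Y_{kq}$, and let $g$ be the Taylor polynomial of $X$ at $t$ of degree $r-1$. Telescoping gives

$$
\tilde X(t)-X(t)=-F_{k_0}(g)+\sum_{k,q}c_{kq}(X-g)(\tau_{kq})+\sum_{k,q}c_{kq}\{Y_{kq}-X(\tau_{kq})\}.
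$$

Here $|F_{k_0}(g)|\lesssim|\mathbf c_{k_0}|$ and $|(X-g)(\tau_{kq})|\le\{(k+1)h\}^\alpha$. The last sum consists of martingale differences. By (23),

$$
|E\{\tilde X(t)\mid X,H_t\}-X(t)|\lesssim2^{-k_0}+h^\alpha\lesssim m^{-\alpha},\qquad
E\{\tilde X(t)^2\mid X,H_t\}\lesssim1. \tag{24}
$$

Averaging $\tilde X_i(t)$ over subjects, with $t'=1$, proves the bound for $R_\mu$.

Construct $\tilde X(s)$ in the same way from visits in $(s,t]$, so that it is a function of $H_t$. Two applications of (24) show that $\tilde X(s)\tilde X(t)$ has mean $E\{X(s)X(t)\}+O(m^{-\alpha})$ and bounded second moment. Averaging, and subtracting the product of the truncated mean estimates, proves the bound for $R_C$. □

## 5. Discussion

For non-informative visits, the local behaviour of kernel estimators is governed by the number of visits within one bandwidth [19]. Under an unknown ignorable plan and (A1)–(A3), the total number of visits matters as well. Up to a small multiple of $(\log n)^{2\alpha+1}$, ignorability alone yields the classical rate for the mean and asymptotically valid normal intervals. Beyond a large multiple, no estimator has worst-case error of smaller order than $m^{-\alpha}$, the bias of reconstructing single curves. The parametric rate is reached exactly when $m\gtrsim n^{1/(2\alpha)}$, as for independent visits.

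One cannot return to the first regime by discarding observations. The retained visit times would depend on discarded responses, so the thinned plan need not be ignorable.

The loss comes entirely from not knowing the plan. If $\lambda$ is known, the statistic

$$
\sum_{t<T_j\le t+h}\frac{K\{(T_j-t)/h\}\,Y_j}{mh\,\lambda(T_j,H_{T_j-})}
$$

differs from $S_{t,h}X$ by a martingale with variance $O\{1/(mh)\}$. With a suitable $h$, its average over subjects attains $(nm)^{-\alpha/(2\alpha+1)}+n^{-1/2}$ for every $m$. This is a reason to record the scheduling rule in studies with frequent follow-up.

The results have limitations. The estimators of Section 2 search a very large net and are not practical algorithms. The plans in Section 4.1 are highly irregular, so the lower bound shows that further assumptions, such as the intensity models of [9,13], are needed beyond the threshold. It does not show that those models fail in a given application. The entropy bound uses both the almost sure Hölder bound and the Gaussian errors, and the threshold may differ for unbounded trajectories. We have not treated $\alpha\le1$ or the range between the constants $c_1$ and $c_2$, and we have not determined the exact logarithmic factor for the covariance in Theorem 4.

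## References

[1] S. Athey, G.W. Imbens, S. Wager, Approximate residual balancing: debiased inference of average treatment effects in high dimensions, J. Roy. Statist. Soc. Ser. B 80 (2018) 597–623.

[2] T.T. Cai, M. Yuan, Nonparametric covariance function estimation for functional and longitudinal data, Technical report, 2010.

[3] T.T. Cai, M. Yuan, Optimal estimation of the mean function based on discretely sampled functional data: phase transition, Ann. Statist. 39 (2011) 2330–2355.

[4] A. Cohen, R. DeVore, C. Schwab, Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's, Anal. Appl. 9 (2011) 11–47.

[5] Y. Deshpande, L. Mackey, V. Syrgkanis, M. Taddy, Accurate inference for adaptive linear models, in: Proceedings of the 35th International Conference on Machine Learning, 2018.

[6] S. Ghosal, A.W. van der Vaart, Entropies and rates of convergence for maximum likelihood and Bayes estimation for mixtures of normal densities, Ann. Statist. 29 (2001) 1233–1263.

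[7] D.A. Hirshberg, S. Wager, Augmented minimax linear estimation, Ann. Statist. 49 (2021) 3206–3227.

[8] Y. Li, T. Hsing, Uniform convergence rates for nonparametric regression and principal component analysis in functional/longitudinal data, Ann. Statist. 38 (2010) 3321–3351.

[9] H. Lin, D.O. Scharfstein, R.A. Rosenheck, Analysis of longitudinal data with irregular, outcome-dependent follow-up, J. Roy. Statist. Soc. Ser. B 66 (2004) 791–813.

[10] S.R. Lipsitz, G.M. Fitzmaurice, J.G. Ibrahim, R. Gelber, S. Lipshultz, Parameter estimation in longitudinal studies with outcome-dependent follow-up, Biometrics 58 (2002) 621–630.

[11] E.M. Pullenayegum, L.S. Lim, Longitudinal data subject to irregular observation: a review of methods with a focus on visit processes, assumptions, and study design, Stat. Methods Med. Res. 25 (2016) 2992–3014.

[12] J.M. Robins, Y. Ritov, Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models, Stat. Med. 16 (1997) 285–319.

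[13] P. Sang, D. Kong, S. Yang, Functional principal component analysis with informative observation times, arXiv:2203.14760.

[14] S.A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, Soviet Math. Dokl. 4 (1963) 240–243.

[15] A.B. Tsybakov, Introduction to Nonparametric Estimation, Springer, New York, 2009.

[16] A.W. van der Vaart, J.A. Wellner, Weak Convergence and Empirical Processes, Springer, New York, 1996.

[17] G. Xu, J. Zhang, Y. Li, Y. Guan, Bias-correction and test for mark-point dependence with replicated marked point processes, arXiv:2207.09931.

[18] S. Yan, F. Yao, Functional principal component analysis: minimax optimality from sparse to dense designs and beyond, arXiv:2611.24228.

[19] F. Yao, Asymptotic distributions of nonparametric regression estimators for longitudinal or functional data, J. Multivariate Anal. 98 (2007) 40–56.

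[20] X. Zhang, J.-L. Wang, From sparse to dense functional data and beyond, Ann. Statist. 44 (2016) 2281–2321.
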